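\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\def\bbE{\mathbb{E}}
\def\bbR{\mathbb{R}}
\def\calH{\mathcal{H}}
\def\calN{\mathcal{N}}
\def\calX{\mathcal{X}}
\def\eps{\epsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Adv}{Adv}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{The Utility of Capacity Bounded Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Capacity bounded differential privacy requires neighboring datasets to be indistinguishable only to adversaries from a given function class. It was proposed in the hope of permitting more accurate algorithms. We study how far this hope is justified when a $d$-dimensional statistic is estimated in root mean squared error. Suppose that an unrestricted mechanism is allowed a privacy parameter $t$ times larger than a capacity bounded one. We show that the largest possible ratio between their optimal errors is $\Theta(1+\sqrt d/t)$ for linear and polynomial adversaries, and $\Theta(1+\sqrt d/t^2)$ for pure privacy against threshold and ReLU adversaries. For these classes we also give mechanisms that are optimal for every statistic, up to a constant factor in the privacy parameter. Polynomial gaps persist for every bounded kernel, every locally bounded feature map, and two-layer networks, even when the norm, dimension or total weight is $\exp(d^{c})$ for a small constant $c$. The separations are unconditional, use statistics defined on all datasets, and hold against approximate differential privacy.
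\end{abstract}

\section{Introduction}

Differential privacy~\cite{DMNS} protects a person against every test that could be run on the output of an algorithm. In high dimension this protection is expensive, and it is natural to ask how much of the expense is due to tests that a particular adversary cannot run. Chaudhuri, Imola and Machanavajjhala~\cite{CIM} formalized the question by defining \emph{capacity bounded differential privacy}, where the test comes from a class $\calH$. Their examples were linear functions of a feature map, kernel machines and two-layer networks. They expected the definition to admit more useful algorithms, and left open the design of mechanisms for threshold and ReLU adversaries.

The evidence in~\cite{CIM} is that the Laplace, Gaussian and Matrix mechanisms have smaller privacy parameters against linear adversaries. This does not show that anything new can be computed, since another differentially private mechanism might do equally well. Indeed, arguments based on the first two moments of the output show that correlated Gaussian noise is nearly optimal for unbiased mean estimation~\cite{ENU,NT}. For computationally bounded adversaries, there is no gain for low-dimensional numerical outputs~\cite{GKY,BCV}, and the separation in~\cite{GIKKM} uses strong cryptographic assumptions and a task whose output is a circuit. Privacy of one-dimensional projections has also been studied in the Pufferfish framework~\cite{SRPP}. To our knowledge, the possible gain in accuracy has not been determined for any of the restricted classes in~\cite{CIM}.

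In this paper we compare the \emph{best} capacity bounded mechanism for a statistic with the \emph{best} differentially private one. We allow the latter a privacy parameter that is $t$ times larger, so that a gap cannot be explained by a constant factor in the privacy accounting.

We begin by identifying the best mechanisms. Against linear adversaries, it is optimal to add noise whose covariance covers the local sensitivity. Polynomials of higher degree force no additional error. Against thresholds and ReLUs, the covariance must also vary slowly in the positive semidefinite order, and this is enough. Thus a matrix version of smooth sensitivity~\cite{NRS} characterizes these adversaries.

We next determine the largest gain that these mechanisms can offer. It is $\Theta(1+\sqrt d/t)$ in the first case and $\Theta(1+\sqrt d/t^2)$ in the second. For example, some statistic has a mechanism all of whose one-dimensional projections are $d^{-1/8}$-differentially private, while every approximately differentially private mechanism with small constant parameters has $\Omega(d^{1/4})$ times its error. Conversely, raising the privacy parameter by a factor of $d^{1/4}$ always removes the gain from threshold adversaries. We conclude by proving polynomial gaps for all three of the example families in~\cite{CIM}.

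Our lower bounds rest on the fact that a private mechanism must also hide \emph{where} it puts its noise. This obstacle is known from Gaussian mean estimation with unknown covariance. There, Dagan et al.~\cite{DJYZZ} obtain a $d^{1/4}$ dependence for diagonal covariances, and Gaucher et al.~\cite{GLSUZ} prove dimension-dependent lower bounds by showing that an estimator must learn about the covariance. Their benchmark is an algorithm that is handed the covariance. Our mechanisms receive no side information, and must be private against $\calH$ on every pair of neighboring datasets. Meeting this last requirement is the main technical challenge. We do so by lifting a privacy problem on an arbitrary graph to a statistic on all of $\{0,1\}^n$, a step that may be useful elsewhere.

\section{Preliminaries}

\subsection{Privacy}

A dataset is an element of $\calX^n$, where $\calX$ is finite. Two datasets are \emph{neighbors} if they differ in one position, and conditions on neighbors are always imposed in both orders. A \emph{statistic} is a map $f:\calX^n\to\bbR^d$. The \emph{error} of a mechanism $M$ with outputs in $\bbR^d$ is
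\[ \max_D \big(\bbE\|M(D)-f(D)\|^2\big)^{1/2}. \]
We write $Ph$ for the expectation of $h$ under $P$, and $\sd_P(h)$ for its standard deviation. Constants $c$ and $C$, and those in asymptotic notation, are absolute unless we say otherwise.

We call $M$ \emph{$\eta$-private} if $\chi^2(M(D'),M(D))\le\eta^2$ for all neighbors. This is R\'enyi differential privacy~\cite{Mironov} of order $2$ with parameter $\log(1+\eta^2)$. The normalization puts $\eta$ on the same scale as the parameter of pure differential privacy. We call $M$ \emph{$\eta$-stable} if its outputs on neighbors are within total variation distance $\eta$. Stability follows from $\eta$-privacy, from KL privacy with parameter $\eta^2$, and from $(\eta/2,\eta/2)$-differential privacy.

\subsection{Restricted Divergences}

Let $\calH$ be a class of measurable functions that is closed under adding constants. Optimizing over the constant in the variational formula of~\cite{CIM} shows that the $\calH$-restricted R\'enyi divergence of order $2$ equals $\log(1+\chi^2_\calH(P,Q))$, where
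\[ \chi^2_\calH(P,Q)=\sup_{h\in\calH}\ 2(Ph-Qh)-\Var_Q(h). \]
The supremum is over those $h$ that are square integrable under both distributions.

\begin{definition}[Capacity Bounded Privacy]
A mechanism is \emph{$(\calH,\eps)$-private} if $\chi^2_\calH(M(D'),M(D))\le\eps^2$ for all neighbors. For a class $\calH$ of nonnegative functions, it is \emph{purely $(\calH,\eps)$-private} if $M(D')h\le e^\eps M(D)h$ for all neighbors and all $h\in\calH$.
\end{definition}

The first notion is the definition of~\cite{CIM} at order $2$, and the second is its counterpart at order $\infty$. If $\calH$ is closed under scalar multiplication, then $\chi^2_\calH(P,Q)\le\eps^2$ says exactly that
\begin{equation}\label{eq:cone}
|Ph-Qh|\le\eps\,\sd_Q(h)\qquad\text{for all } h\in\calH .
\end{equation}

\section{The Advantage of Bounding the Adversary}

Let $\err(f,\eta)$ be the infimum of the error over $\eta$-private mechanisms, and let $\err_\calH(f,\eps)$ be the infimum over $(\calH,\eps)$-private mechanisms.

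\begin{definition}[Advantage]
The \emph{advantage} $\Adv_\calH=\Adv_\calH(d,\eps,\eta)$ is the supremum of $\err(f,\eta)/\err_\calH(f,\eps)$ over all $\calX$, all $n$, and all nonconstant $f:\calX^n\to\bbR^d$.
\end{definition}

Statements about the advantage assume that $0<\eps\le\eta\le\eta_0$, where $\eta_0$ is a small absolute constant. Throughout, $t=\eta/\eps$. All of our lower bounds on the advantage use $\calX=\{0,1\}$, and remain valid when $\eta$-private is weakened to $\eta$-stable.

\paragraph{Function Classes.} We consider the following adversaries.
\begin{itemize}
\item $lin$ and $poly_q$ are the affine functions and the polynomials of degree at most $q$, where $q\ge1$.
\item $thr$, $relu$ and $ridge$ are the indicators of halfspaces, the functions $(a^\top y+b)_+$, and all nonnegative functions of one projection $a^\top y$. For these three classes, $\err_\calH$ refers to \emph{pure} privacy.
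\item $width_w$ consists of all functions of $w\le d$ linear projections. It contains networks of any depth whose first layer has $w$ units.
\item $ker_{\phi,B}$ consists of the functions $b+\langle a,\phi(y)\rangle$ with $\|a\|\le B$, where $\phi$ is a measurable map from $\bbR^d$ to the unit ball of a separable Hilbert space.
\item $net_B$ consists of the two-layer networks $b+\sum_j b_j\varsigma_j(a_j^\top y)$ with $\sum_j|b_j|\le B$ and $\|a_j\|=1$. The number of units is arbitrary, and so are the activations, subject to $|\varsigma_j(x)|\le1+|x|$.
\end{itemize}
We assume $B\ge1$ and write $\Lambda=\log(Bd/\eps)$. Table~\ref{tab:main} summarizes the results.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|}
\hline
Adversary & Advantage & Factor $t$ needed for constant advantage\\ \hline
Linear, polynomial & $\Theta(1+\sqrt d/t)$ & $\Theta(d^{1/2})$\\ \hline
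Threshold, ReLU, ridge & $\Theta(1+\sqrt d/t^2)$ & $\Theta(d^{1/4})$\\ \hline
First layer of width $w$ & $\Omega(\sqrt{d/w}/t^2)$ & $\Omega((d/w)^{1/4})$ and $O((d/w)^{1/2})$\\ \hline
Kernel, feature map & $\Omega\big((\sqrt d/(t^2\Lambda^2))^{1/5}\big)$ & $\Omega(d^{1/4}/\Lambda)$\\ \hline
Two-layer network & $\Omega(\sqrt d/(t^3\Lambda^2))$ & $\Omega(d^{1/6}/\Lambda^{2/3})$\\ \hline
\end{tabular}
\caption{The largest factor by which bounding the adversary reduces the error. Proofs appear in Appendix~\ref{app:sep}.}\label{tab:main}
\end{table}

\section{Privacy Mechanisms}

The optimal mechanisms for the first two rows of Table~\ref{tab:main} are determined by a mean and a covariance for each dataset. Proofs for this section are in Appendix~\ref{app:mech}.

\begin{definition}[Calibration]
An \emph{$(\eps,\beta)$-calibration} assigns to each dataset a vector $g_D$ and a matrix $\Sigma_D\succeq0$ such that, for all neighbors,
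\[ (g_{D'}-g_D)(g_{D'}-g_D)^\top\preceq\eps^2\Sigma_D
\qquad\text{and}\qquad \Sigma_{D'}\preceq e^\beta\Sigma_D . \]
The second condition is dropped when $\beta=\infty$. The \emph{cost} of the calibration for $f$ is $\max_D(\|g_D-f(D)\|^2+\tr\Sigma_D)^{1/2}$, and $S(f,\eps,\beta)$ is the infimum of the cost.
\end{definition}

Observe that $S(f,\eps,\beta)^2$ is the value of a semidefinite program, with variables indexed by datasets.

\begin{theorem}[Optimal Mechanisms]\label{thm:opt}
For every statistic $f$ and all $0<\eps'<\eps\le1$:
\begin{enumerate}
\item[(a)] $\err_{lin}(f,\eps)=S(f,\eps,\infty)\le\err_{poly_q}(f,\eps)\le S(f,\eps',\infty)$ for every $q$.
\item[(b)] $S(f,2\eps,\eps)\le\err_{relu}(f,\eps)\le\err_{thr}(f,\eps)\le\err_{ridge}(f,\eps)\le S(f,\eps/4,\eps/4)$.
\end{enumerate}
\end{theorem}

The mechanism for linear adversaries is $\calN(g_D,\Sigma_D)$. The one in (b) uses multivariate Student noise instead, following the one-dimensional analyses in~\cite{NRS,BS}. Polynomials are defeated by rare, large outliers, which inflate their variance at almost no cost in error.

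\paragraph{Removing the Restriction.} A calibration also yields a mechanism that is private against all adversaries.

\begin{theorem}\label{thm:convert}
For every statistic $f$ and all $\eps,\eta\in(0,1]$,
\[ \err(f,\eta)\le\Big(1+\frac{4\sqrt d}{t}\Big)S(f,\eps,\infty)
\qquad\text{and}\qquad
\err(f,\eta)\le\Big(1+\frac4t+\frac{16\sqrt d}{t^2}\Big)S(f,\eps,\eps). \]
\end{theorem}

The second bound explains the exponent $1/4$. A single projection detects a relative change of covariance in operator norm, whereas an unrestricted adversary detects it in Frobenius norm. A slack of $t$ pays for about $t^2$ directions of data-dependent noise, and isotropic noise covers the rest.

\section{Separations}

\paragraph{Our Results.} The first result is that both conversions in Theorem~\ref{thm:convert} are optimal for every $t\ge 1$.

\begin{theorem}[Tight Separations]\label{thm:tight}
\leavevmode
\begin{enumerate}
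\item[(a)] For $\calH=lin$ or $poly_q$, we have $\Adv_\calH=\Theta(1+\sqrt d/t)$.
\item[(b)] For $\calH=thr$, $relu$ or $ridge$, we have $\Adv_\calH=\Theta(1+\sqrt d/t^2)$.
\item[(c)] For $\calH=width_w$, we have $\Adv_\calH=\Omega(\sqrt{d/w}/t^2)$, and $\Adv_\calH\le1$ when $t^2\ge2\lceil d/w\rceil$.
\end{enumerate}
\end{theorem}

By part (c), privacy against $width_w$ matches differential privacy up to constant factors if and only if $w=\Omega(d)$. The next two theorems concern adversaries that may depend on all $d$ directions at once.

\begin{theorem}[Two-Layer Networks]\label{thm:net}
For $\calH=net_B$, we have $\Adv_\calH=\Omega\big(\sqrt d/(t^3\Lambda^2)\big)$.
\end{theorem}

\begin{theorem}[Kernels and Feature Maps]\label{thm:ker}
Let $\calH$ be $ker_{\phi,B}$ for any $\phi$, or the linear span of the constants and any $B$ measurable functions that are bounded on bounded sets. Then $\Adv_\calH=\Omega\big((\sqrt d/(t^2\Lambda^2))^{1/5}\big)$.
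\end{theorem}

Both proofs use the principle that shallow networks and kernel machines behave like low-degree polynomials in high dimension. This principle is familiar from depth separation and kernel regression~\cite{Daniely,GMMM}. We combine it with a small random ``background'' that hides short steps from low-degree polynomials.

\paragraph{Proof Ingredient: A Hard Graph.} We first pose the problem on a graph whose vertices stand in for datasets. The statistic is a vector of signs. At each vertex, only about $s^2$ signs are close to being changeable, and their positions drift slowly. The vector $v$ below records how much noise each sign needs.

\begin{lemma}[Hard Graph]\label{lem:graph}
There are constants $c_0\in(0,1)$ and $C$ such that the following holds for all integers $s\ge1$ and $d\ge Cs^2$. There is a finite graph of maximum degree at most $C$, an integer $N\in[d/2,d]$, and vertex labels $F(u)\in\{\pm1\}^N\subset\bbR^d$ and $v(u)\in[0,1]^d$, such that:
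\begin{enumerate}
\item[(i)] $\sum_iv_i(u)\le Cs^2$ for every $u$.
\item[(ii)] Every edge $uu'$ is a \emph{walk} edge or a \emph{flip} edge. On a walk edge, $F$ is unchanged and $e^{-1/s}v(u)\le v(u')\le e^{1/s}v(u)$ coordinatewise. On a flip edge, $v$ is unchanged and $F$ changes in one coordinate $i$, for which $v_i=1$.
\item[(iii)] After deleting any set containing at most a $c_0$ fraction of the flip edges, some connected component is \emph{hard}. This means that whenever distributions $P_u$ on its vertices have total variation distance at most $c_0$ across each of its edges, some vertex has $\bbE_{Y\sim P_u}\|Y-F(u)\|^2\ge N/4$.
\end{enumerate}
\end{lemma}

The graph is a lamplighter graph with many walkers. Its degree is reduced by a replacement product~\cite{RVW}.

\paragraph{Proof Ingredient: Lifting to Datasets.} A real dataset has many neighbors, most of which do not correspond to edges of the hard graph. The next lemma ensures that these neighbors do no harm.

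\begin{lemma}[Lifting]\label{lem:lift}
Let $\Gamma$ be a finite connected graph and $R\ge1$ an integer. There are an integer $n$, maps $\pi:\{0,1\}^n\to V(\Gamma)$ and $\lambda:\{0,1\}^n\to\{0,1/R,\ldots,1\}$, and for each vertex $u$ a distribution $\mu_u$ on $\{D:\pi(D)=u,\ \lambda(D)=1\}$, such that:
\begin{enumerate}
\item[(i)] For neighbors $D,D'$, we have $|\lambda(D)-\lambda(D')|\le1/R$. Unless both values are zero, $\pi(D)$ and $\pi(D')$ are equal or adjacent.
\item[(ii)] For adjacent $u,u'$, samples from $\mu_u$ and $\mu_{u'}$ can be coupled to differ in three positions.
\end{enumerate}
\end{lemma}

The proof uses the mod-$2$ homology cover of a graph of large girth, a device from metric geometry~\cite{AGS,Ost}, together with Lipschitz extension into trees. Both lemmas are proved in Appendix~\ref{app:graph}.

\section{Conclusion}

Bounding the capacity of the adversary can improve accuracy by a polynomial factor, for each of the families proposed in~\cite{CIM}. For linear, polynomial, threshold and ReLU adversaries, we have determined both the optimal mechanisms and the order of the largest gain. The results also limit what can be certified with these classes: a mechanism can pass all of their tests at an accuracy that no differentially private mechanism attains.

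Several questions remain. Our separating statistics are artificial and use very large datasets, so natural examples would be valuable. We do not have matching upper bounds for Theorems~\ref{thm:net} and~\ref{thm:ker}. As in~\cite{CIM}, those theorems concern the real-valued output of the adversary, and they do not cover thresholding that output. Finally, the upper bound in Theorem~\ref{thm:tight}(b) uses pure privacy, and we do not know whether it holds at finite R\'enyi orders.

\clearpage
\appendix

\section{Mechanisms}\label{app:mech}

\subsection{Optimal Mechanisms}

\begin{proof} (Of Theorem~\ref{thm:opt}(a))
By~\eqref{eq:cone}, a mechanism of finite error is $(lin,\eps)$-private exactly when its means and covariances form an $(\eps,\infty)$-calibration. Its error is then the cost of that calibration. Every calibration is realized by $\calN(g_D,\Sigma_D)$, which proves the equality. The first inequality holds because $lin\subseteq poly_q$.

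For the second, let $M$ be the Gaussian mechanism of an $(\eps',\infty)$-calibration. For large $T$, let $M_T$ output a sample of $\calN(0,T^2I)$ with probability $T^{-3}$, and run $M$ otherwise. Its error tends to that of $M$ as $T\to\infty$.

Fix neighbors, with output laws $P,Q$ under $M$ and $P_T,Q_T$ under $M_T$. For the rest of this proof, constants may depend on $M$, $d$ and $q$. Write $h\in poly_q$ as $h_1+h_2$, where $h_1$ is affine and $h_2$ collects the monomials of degree at least two. Let $|h_2|$ be the norm of the coefficient vector of $h_2$. Variance under $\calN(0,I)$ is a positive definite form on polynomials without constant term. Hence $\Var_{Q_T}(h)\ge T^{-3}\cdot cT^4|h_2|^2$. Also, $(1-T^{-3})\sd_Q(h)\le\sd_{Q_T}(h)$. Therefore
\begin{align*}
|P_Th-Q_Th|&\le(1-T^{-3})\,\eps'\sd_Q(h_1)+O(|h_2|)\\
&\le(1-T^{-3})\,\eps'\sd_Q(h)+O(|h_2|)\le\big(\eps'+O(T^{-1/2})\big)\sd_{Q_T}(h).
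\end{align*}
There are finitely many datasets, so $M_T$ is $(poly_q,\eps)$-private for all large $T$.
\end{proof}

\begin{proof} (Of Theorem~\ref{thm:opt}(b))
The two middle inequalities hold because $x_+=\int_0^\infty1[x>b]\,db$ and $thr\subseteq ridge$.

For the first inequality, take a purely $(relu,\eps)$-private mechanism of finite error, with means $g_D$ and covariances $\Sigma_D$. Let $Q=M(D)$, $P=M(D')$ and $x=a^\top(y-g_D)$. Since $x_\pm^2=2\int_0^\infty(\pm x-b)_+\,db$,
\[ a^\top\Sigma_{D'}a\le Px^2\le e^\eps Qx^2=e^\eps a^\top\Sigma_Da . \]
Since $Qx_+=Qx_-=\frac12Q|x|$,
\[ a^\top(g_{D'}-g_D)=Px_+-Px_-\le\tfrac12(e^\eps-e^{-\eps})\,Q|x|\le2\eps\,(a^\top\Sigma_Da)^{1/2}. \]
These hold for all $a$, so we have a $(2\eps,\eps)$-calibration.

For the last inequality, take an $(\eps/4,\eps/4)$-calibration and release
\[ Y=g_D+\Sigma_D^{1/2}\xi/\sqrt U, \]
where $\xi\sim\calN(0,I)$ and $U$ is an independent chi-squared variable with three degrees of freedom. As $\bbE[1/U]=1$, the error equals the cost.

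Fix $a$, and put $\mu=a^\top g_D$ and $\sigma^2=a^\top\Sigma_Da$. If $\sigma=0$, then $a^\top Y$ is the same constant on $D$ and on its neighbors. Otherwise its density at $z$ is $\frac{2}{\pi\sigma}(1+x^2)^{-2}$, where $x=(z-\mu)/\sigma$. The derivative of the log density in $\mu$ is $4x/(\sigma(1+x^2))$, of size at most $2/\sigma$. Its derivative in $\log\sigma$ is $4x^2/(1+x^2)-1$, of size at most $3$. Passing to a neighbor changes $\mu$ by at most $\eps\sigma/4$ and $\log\sigma$ by at most $\eps/8$. Making these changes in turn changes the log density by at most $\eps/2+3\eps/8\le\eps$.
\end{proof}

\subsection{Removing the Restriction}

\begin{lemma}\label{lem:gauss}
Let $P=\calN(\mu',\Sigma')$ and $Q=\calN(\mu,\Sigma)$ with $\Sigma\succ0$. Put $m=\Sigma^{-1/2}(\mu'-\mu)$ and $E=\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}$. If $\|m\|\le\eta/4$ and $\|E\|_F\le\eta/2$ for some $\eta\le1$, then $\chi^2(P,Q)\le\eta^2$.
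\end{lemma}

\begin{proof}
Diagonalizing $E$ and integrating gives $1+\chi^2(P,Q)=\det(I-E^2)^{-1/2}\exp(m^\top(I-E)^{-1}m)$. Since $\|E\|\le1/2$, the logarithm of this is at most $\|E\|_F^2+2\|m\|^2\le3\eta^2/8$.
\end{proof}

\begin{proof} (Of Theorem~\ref{thm:convert})
A calibration of cost zero forces $f$ to be constant, so by scaling we may take one of cost $1$. Put $\sigma=4/t$. Since $\tr\Sigma_D\le1$, neighbors satisfy $\|g_{D'}-g_D\|\le\eps$. By Lemma~\ref{lem:gauss}, $\calN(g_D,\sigma^2I)$ is $\eta$-private. This gives the first bound.

For the second, release $\calN(g_D,\sigma^2(\Sigma_D+\sigma^2I))$, whose error is at most $1+\sigma+\sigma^2\sqrt d$. In the notation of Lemma~\ref{lem:gauss}, $\|m\|\le\eps/\sigma=\eta/4$. Since $e^{-\eps}\Sigma_D\preceq\Sigma_{D'}\preceq e^\eps\Sigma_D$, we can write $\Sigma_{D'}-\Sigma_D=2\eps\,\Sigma_D^{1/2}K\Sigma_D^{1/2}$ with $\|K\|\le1$. Thus $E=2\eps JKJ^\top$, where $J=(\Sigma_D+\sigma^2I)^{-1/2}\Sigma_D^{1/2}$. We have $\|J\|\le1$ and $\|J\|_F^2\le\tr\Sigma_D/\sigma^2$. So $\|E\|_F\le2\eps/\sigma=\eta/2$, and the lemma applies.
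\end{proof}

\section{The Hard Graph and Lifting}\label{app:graph}

We use the existence of bounded-degree expanders of every size (see~\cite{HLW}) in the following form. For absolute constants $\Delta$ and $C$, every finite set carries a graph of maximum degree at most $\Delta$ such that every function $\varphi$ with mean $\bar\varphi$ satisfies
\begin{equation}\label{eq:exp}
\sum_x\|\varphi(x)-\bar\varphi\|^2\le C\sum_{\text{edges }xx'}\|\varphi(x)-\varphi(x')\|^2 .
\end{equation}
The vector-valued statement follows from the scalar one by summing over coordinates.

\begin{proof} (Of Lemma~\ref{lem:graph})

\emph{One walker.} Let $q=\lceil s\log(2\Delta)\rceil$, and fix an expander on $[m]$, with $m$ chosen below. Form a graph $W$ by replacing each $i\in[m]$ with a path of $\Delta q$ vertices, called \emph{cell} $i$. The vertices in positions $q,2q,\ldots,\Delta q$ are its \emph{ports}. For each expander edge $ii'$, link an unused port of cell $i$ to an unused port of cell $i'$. Then $W$ has maximum degree at most $3$.

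For a real function $\varphi$ on $W$, let $\mathcal E$ be the sum of its squared differences over the edges. Let $\mathcal E_i$ be the part of this sum inside cell $i$, and $\varphi_i$ the mean on that cell. By Cauchy--Schwarz, $(\varphi(y)-\varphi_i)^2\le\Delta q\,\mathcal E_i$ on cell $i$. Comparing adjacent cells through their link gives $\sum_{ii'}(\varphi_i-\varphi_{i'})^2=O(q)\mathcal E$. With~\eqref{eq:exp}, we get
\[ \sum_y(\varphi(y)-\bar\varphi)^2=\sum_i\sum_{y\in\text{cell }i}(\varphi(y)-\varphi_i)^2+\Delta q\sum_i(\varphi_i-\bar\varphi)^2\le C's^2\mathcal E, \]
where $C'\ge1$ is absolute. Set $k=\lceil6C's^2\rceil$, $m=\lfloor d/k\rfloor$ and $N=km$.

Split the edges of $W$ into six matchings, some possibly empty. Let $\tau_1,\ldots,\tau_6$ be the corresponding involutions, which fix unmatched vertices. Their average $A$ is the identity minus one sixth of the Laplacian of $W$. Hence the eigenvalues of $A$ on functions of mean zero lie in $[0,1-1/k]$.

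\emph{The graph.} The vertices are the tuples
\[ u=(y,a,j,z)\in W^k\times[6]^k\times[k]\times\{\pm1\}^{[k]\times[m]}. \]
There are two kinds of walk edges. The first changes $(a,j)$ along a fixed expander on $[6]^k\times[k]$. The second replaces $y$ by $\tau_ay=(\tau_{a_1}y_1,\ldots,\tau_{a_k}y_k)$; loops are omitted. The flip edge at $u$ negates $z_{j,i}$, where $i$ is the cell containing $y_j$. The degree is at most $\Delta+2$. Put
\[ F(u)=z,\qquad v_{j',i}(u)=\exp\big(-\dist(y_{j'},\text{cell }i)/s\big), \]
and pad both with zeros to dimension $d$. Property (ii) is immediate.

For (i), at most $\Delta^b$ cells lie at expander distance $b\ge1$ from the cell of $y_{j'}$. A shortest path to one of them crosses at least $b-1$ other cells between distinct ports, so its length is at least $(b-1)q$. Thus
\[ \sum_iv_{j',i}\le1+\sum_{b\ge1}\Delta^b(2\Delta)^{-(b-1)}=1+2\Delta . \]
Summing over the $k=O(s^2)$ walkers gives (i).

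\emph{Hardness.} Suppose that no component is hard. Then there are distributions $P_u$ on all vertices, each with mean squared error below $N/4$, that are within total variation $c_0$ across every undeleted edge. Let $o\in\{\pm1\}^N$ be the sign vector of the first $N$ coordinates of the output, and let $\psi(u,o)$ be the square root of its probability under $P_u$.

We use the inner product that averages over $u$ and sums over $o$, so that $\|\psi\|=1$. Across an undeleted edge, $\sum_o(\psi(u,o)-\psi(u',o))^2\le2c_0$. Write $\theta=\sqrt{c_0}$.

Let $\bar\psi$ be the average of $\psi$ over $(a,j)$. By~\eqref{eq:exp}, $\|\psi-\bar\psi\|=O(\theta)$. The operator $U$ that substitutes $\tau_ay$ for $y$ is an isometry, and $\|\psi-U\psi\|=O(\theta)$. Therefore
\[ 2\langle\bar\psi,(I-A^{\otimes k})\bar\psi\rangle=\|\bar\psi-U\bar\psi\|^2=O(\theta^2). \]
Let $\psi_j$ be the average of $\bar\psi$ over $y_j$. On a product of eigenfunctions of $A$ with $r$ nonconstant factors, the eigenvalue of $I-A^{\otimes k}$ is at least $1-(1-1/k)^r\ge r/(2k)$. Expanding $\bar\psi$ in this basis gives
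\begin{equation}\label{eq:forget}
\frac1k\sum_j\|\bar\psi-\psi_j\|^2\le2\langle\bar\psi,(I-A^{\otimes k})\bar\psi\rangle=O(\theta^2).
\end{equation}
In words, the output barely depends on the position of a typical walker.

Let $X_{ji}$ be the operator that negates $z_{j,i}$, and let $Z_{ji}$ be multiplication by $z_{j,i}o_{j,i}$. These are anticommuting self-adjoint involutions, so $(X_{ji}+Z_{ji})^2=2I$. Since $\|\psi_j\|\le1$,
\begin{equation}\label{eq:uncertainty}
\frac1N\sum_{j,i}\langle\psi_j,X_{ji}\psi_j\rangle+\frac1N\sum_{j,i}\langle\psi_j,Z_{ji}\psi_j\rangle\le\sqrt2 .
\end{equation}
We bound both terms from below, using that the quadratic form of an operator of norm $1$ is $2$-Lipschitz on the unit ball.

Each wrong sign costs at least $1$ in squared error. Hence $\frac1N\sum_{j,i}\langle\psi,Z_{ji}\psi\rangle\ge1/2$. By~\eqref{eq:forget} and $\|\psi-\bar\psi\|=O(\theta)$, the second term of~\eqref{eq:uncertainty} is at least $1/2-O(\theta)$.

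For the first term, let $X$ be the operator that moves each vertex across its flip edge. Then $\langle\psi,X\psi\rangle\ge(1-c_0)^2$. Define $\psi^\circ(y,a,j,z,o)=\psi_j(y,z,o)$. By~\eqref{eq:forget}, $\|\psi-\psi^\circ\|=O(\theta)$, so $\langle\psi^\circ,X\psi^\circ\rangle\ge1-O(\theta)$. Now $\psi_j$ does not depend on $y_j$, and the cell of a uniform $y_j$ is uniform on $[m]$. So $\langle\psi^\circ,X\psi^\circ\rangle$ is exactly the first term of~\eqref{eq:uncertainty}.

We conclude that $3/2-O(\theta)\le\sqrt2$, which is false when $c_0$ is a small enough absolute constant.
\end{proof}

\begin{proof} (Of Lemma~\ref{lem:lift})
Because free groups are residually finite, $\Gamma$ has a finite connected covering graph $\tilde\Gamma$ with no cycle of length at most $100R$. Let $H$ be $\tilde\Gamma$ with each edge subdivided into three. We regard $H$ as a metric space whose edges are intervals of length $1$.

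There is one person for each edge of $H$, so a dataset is a set of edges. We write $+$ for addition modulo $2$ and $|\cdot|$ for cardinality. Fix a vertex $o$ of $H$. Let $Z$ be the collection of edge sets $z$ whose boundary modulo $2$ is $o+p(z)$ for some vertex $p(z)$, which is then unique. If $p(z)\ne p(z')$, these are the only vertices of odd degree in $z+z'$, so $z+z'$ contains a path between them. Thus
\begin{equation}\label{eq:lip}
\dist(p(z),p(z'))\le|z+z'|\qquad(z,z'\in Z).
\end{equation}
For a dataset $D$ and a point $x\in H$, define
\[ \lambda(D)=\Big(1-\frac1R\min_{z\in Z}|D+z|\Big)_+,\qquad
\rho_D(x)=\max_{z\in Z}\big\{\dist(x,p(z))-2|D+z|\big\}. \]
The first claim in (i) is clear.

Call a function of the form $\dist(\cdot,a)+\alpha$ a \emph{cone} with center $a$. On a tree, the maximum of two cones is a cone. Indeed, either one dominates the other, or they agree at a point $c$ on the segment between their centers. In the latter case, the path from any point to at least one of the two centers passes through $c$, so the maximum is a cone with center $c$.

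Now suppose $z_0\in Z$ and $r=|D+z_0|\le R$. By~\eqref{eq:lip}, the term of $z$ in $\rho_D(x)$ is at most $\dist(x,p(z_0))+r-|D+z|$. If $|D+z|\ge3r$, this is at most the term of $z_0$. Every other $z$ has $p(z)$ within $4R$ of $p(z_0)$. The ball $T$ of radius $10R$ around $p(z_0)$ is an isometrically embedded tree, so $\rho_D$ is a cone on $T$. Outside $T$ we have $\rho_D>8R$, while $\rho_D(p(z_0))\le R$. The center $c(D)$ of the cone is therefore the unique minimizer of $\rho_D$ on $H$, and in particular it does not depend on $z_0$. Taking $z_0=D$ shows that $c(D)=p(D)$ for $D\in Z$.

For $D$ within distance $R$ of $Z$, choose a vertex of $\tilde\Gamma$ nearest to $c(D)$, and let $\pi(D)$ be its image in $\Gamma$. Define $\pi$ arbitrarily elsewhere.

Let $D,D'$ be neighbors with $\lambda(D)>0$. A single $z_0$ is within distance $R$ of both, so $\rho_D$ and $\rho_{D'}$ are cones on the same tree. They differ by at most $2$ everywhere. Evaluating their difference at the two centers gives $\dist(c(D),c(D'))\le2$. The two chosen vertices of $\tilde\Gamma$ are then within $3/2+2+3/2<6$ in $H$, so they are equal or adjacent in $\tilde\Gamma$. This proves (i).

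Finally, let $\mu_u$ be uniform on those $z\in Z$ for which $p(z)$ is a lift of $u$. For an edge $uu'$, add to $z$ the three edges that form the lift of $uu'$ at $p(z)$. This is a bijection from the support of $\mu_u$ to that of $\mu_{u'}$, which proves (ii).
\end{proof}

\section{Separations}\label{app:sep}

\subsection{The Separating Statistic}

For any class, $\Adv_\calH\ge1/2$. To see this, let $n=1$ and $f(D)=\pm e_1$ according to the single bit. The constant output $0$ has error $1$. A $\frac12$-stable mechanism has the wrong sign with probability at least $1/4$ on one of the two inputs, so its error is at least $1/2$. In proving a lower bound, we may therefore assume that the expression inside $\Omega(\cdot)$ exceeds any given constant. In each case below, this ensures the hypothesis $d\ge Cs^2$ of Lemma~\ref{lem:graph}.

Set $\eta_0=c_0/3$ and $\ell=\lfloor c_0/(3\eta)\rfloor$. Then $\eps\ell\le1$ and $1/(\eps\ell)=\Theta(t)$. Let $\Gamma$ be a hard component from Lemma~\ref{lem:graph}; it has at least one edge. No edges are deleted except in Appendix~\ref{app:ker}. Let $\Gamma_\ell$ be $\Gamma$ with every edge subdivided into $\ell$ pieces of length $1/\ell$, and extend $F$ and $v$ linearly along the edges. Apply Lemma~\ref{lem:lift} to $\Gamma_\ell$, with $R$ to be chosen, and define
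\[ f(D)=\lambda(D)\,F(\pi(D)). \]

\begin{lemma}\label{lem:hard}
For every $R$, every $\eta$-stable mechanism for $f$ has error at least $\sqrt N/2$.
\end{lemma}

\begin{proof}
For a vertex $p$ of $\Gamma_\ell$, let $P_p$ be the law of $M(D)$ when $D\sim\mu_p$. On the support of $\mu_p$, we have $f=F(p)$. By Lemma~\ref{lem:lift}(ii), these laws are within total variation $3\eta$ across each edge of $\Gamma_\ell$. So they are within $3\ell\eta\le c_0$ across each edge of $\Gamma$, and the claim follows from the hardness of $\Gamma$.
\end{proof}

\subsection{Linear, Polynomial, Threshold and ReLU Adversaries}

\begin{lemma}\label{lem:cal}
For $0<\beta\le\eta$, take $s=\lceil2/(\ell\beta)\rceil$ and $R=s\ell d$. Then $f$ has an $(\eps,\beta)$-calibration with positive definite matrices and cost $O(\eta^2/(\eps\beta))$.
\end{lemma}

\begin{proof}
Abbreviate $\lambda(D)$, $F(\pi(D))$ and $v(\pi(D))$ by $\lambda,F,v$, and use primes for a neighbor $D'$. Put $\sigma=3/(\eps\ell)$ and
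\[ g_D=f(D),\qquad\Sigma_D=\sigma^2\big(\lambda^2\diag(v)+I/d\big). \]
The cost is $O(\sigma s)=O(\eta^2/(\eps\beta))$. If $\lambda=\lambda'=0$, there is nothing to check. Otherwise $\pi(D)$ and $\pi(D')$ are equal or adjacent in $\Gamma_\ell$.

For the mean, write $g_{D'}-g_D=\lambda(F'-F)+(\lambda'-\lambda)F'$. The first term is zero, or is $\pm(2\lambda/\ell)e_i$ for a coordinate with $v_i=1$. The second has norm at most $\sqrt d/R$. Hence
\[ \|\Sigma_D^{-1/2}(g_{D'}-g_D)\|\le\frac2{\sigma\ell}+\frac d{\sigma R}\le\eps . \]
For the covariance, linear interpolation gives $v_i'\le(1+\frac2{s\ell})v_i$. Therefore
\[ \lambda'^2v'_i+\frac1d\le\lambda^2v_i'+\frac2R+\frac1d\le\Big(1+\frac2{s\ell}\Big)\Big(\lambda^2v_i+\frac1d\Big), \]
and $1+2/(s\ell)\le e^\beta$.
\end{proof}

\begin{proof} (Of Theorem~\ref{thm:tight})
The upper bounds in (a) and (b) follow from Theorems~\ref{thm:opt} and~\ref{thm:convert}. For (b), apply the latter with $2\eps$ in place of $\eps$.

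For the lower bounds, Lemma~\ref{lem:hard} shows that $\eta$-stable mechanisms have error $\Omega(\sqrt d)$. Lemma~\ref{lem:cal} with parameters $(\eps/2,\eta)$ gives cost $O(t)$, and with parameters $(\eps/4,\eps/4)$ it gives cost $O(t^2)$. Theorem~\ref{thm:opt} now yields (a) and (b).

For (c), use parameters $(\eps/4,\eps/(4\sqrt w))$, which give cost $O(t^2\sqrt w)$, and release $\calN(g_D,\Sigma_D)$. Both calibration inequalities are preserved by projection onto a subspace. In dimension at most $w$, they imply $\|m\|\le\eps/4$ and $\|E\|_F\le\eps/2$ in Lemma~\ref{lem:gauss}. So the mechanism is $(width_w,\eps)$-private.

Conversely, take any $(width_w,\eps)$-private mechanism. Split the coordinates into $b=\lceil d/w\rceil$ blocks of size at most $w$, and release each block from an independent run. The error is unchanged, and the $\chi^2$ divergence is at most $(1+\eps^2)^b-1$. This is at most $\eta^2$ when $t^2\ge2b$.
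\end{proof}

\subsection{Hiding Steps from Low-Degree Adversaries}

Orient the edges of $\Gamma$, and call the numbers $0,1/R,\ldots,1$ \emph{levels}. In the next lemma, each edge carries a curve of distributions indexed by $[-1,1]$. Crossing the edge traverses only the short piece $[0,\beta]$ of the curve.

\begin{lemma}\label{lem:mask}
There is a constant $c_1\in(0,1/2)$ for which the following holds. Let $L\ge1$, $0<\beta\le c_1(\eps\ell/L)^2$ and $\gamma=c_1\eps^2$. Let $G$ be a matrix, and let $\calH$ consist of functions of at most linear growth. For each level $\lambda$ and edge $e$ of $\Gamma$, let $Q^\lambda_{e,\zeta}$ be a Gaussian depending continuously on $\zeta\in[-1,1]$. Give the $i$-th vertex $p$ of $\Gamma_\ell$ along $e$ the distribution $P^\lambda_p=Q^\lambda_{e,\beta i/\ell}$, and suppose that this is consistent at the vertices of $\Gamma$. Assume:
\begin{enumerate}
\item All distributions at level $0$ are equal. For $h\in\calH$, changing $\lambda$ by $1/R$ changes $Q^\lambda_{e,\zeta}h$ by at most $\eps^2/4$.
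\item At each level, every edge $e$ is of one of two types. It is \emph{quiet} if $\chi^2(P^\lambda_{p'},P^\lambda_p)\le\eps^2/16$ for all consecutive $p,p'$ on $e$, in both orders. It is \emph{low-degree} if for each $h\in\calH$, some polynomial of degree at most $L$ is within $\gamma$ of $\zeta\mapsto Q^\lambda_{e,\zeta}h$, both at the points $\beta i/\ell$ and in $L^2$ of the uniform distribution on $[-1,1]$.
\item For some $A$ and all $\lambda,e,\zeta,p$, a sample $Y\sim Q^\lambda_{e,\zeta}$ has $\bbE\|Y-\lambda GF(p)\|^2\le A^2(1+\dist(p,e))^2$.
\end{enumerate}
Then the statistic $Gf$ has an $(\calH,\eps)$-private mechanism with error $O(A)$.
\end{lemma}

\begin{proof}
Let $\Delta_1=O(1)$ bound the degree of $\Gamma$. For a vertex $p$ of $\Gamma_\ell$, let $\omega_p$ be the distribution on edges of $\Gamma$ with $\omega_p(e)\propto(2\Delta_1)^{-\dist(p,e)}$. There are $O(\Delta_1^j)$ edges within distance $j$ of $p$. It follows that $\omega_p(e)=\Omega(1)$ when $p$ lies on $e$, and that $\sum_e\omega_p(e)(1+\dist(p,e))^2=O(1)$. For adjacent $p,p'$, we have $\omega_{p'}(e)/\omega_p(e)=1+O(1/\ell)$.

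Fix a level and drop it from the notation. Let $\bar Q_e$ be the uniform mixture of the $Q_{e,\zeta}$ over $\zeta\in[-1,1]$. With $\kappa=(c\eps\ell)^2$ for a small constant $c$, define
\[ B_p=\sum_e\omega_p(e)\bar Q_e,\qquad M_p=(1-\kappa)P_p+\kappa B_p . \]
Take consecutive $p,p'$ on an edge $e$ and $h\in\calH$, and let $V=\sd_{M_p}(h)$. The variance of a mixture is at least the average of the variances. Hence
\[ (1-\kappa)\sd_{P_p}(h)\le V,\qquad\sd_{B_p}(h)\le V/\sqrt\kappa,\qquad\sd_{\bar Q_e}(h)=O(V/\sqrt\kappa). \]
Since $\chi^2(B_{p'},B_p)=O(1/\ell^2)$, the background contributes $\kappa|B_{p'}h-B_ph|=O(c\eps V)$. If $e$ is quiet, then $(1-\kappa)|P_{p'}h-P_ph|\le\eps V/4$.

If $e$ is low-degree, let $q$ be the approximating polynomial minus the constant $\bar Q_eh$. By Jensen's inequality, $\|q\|_2\le\gamma+\sd_{\bar Q_e}(h)$. The classical inequalities of Bernstein and Nikolskii give
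\[ \max_{|\zeta|\le1/2}|q'(\zeta)|\le2L\max_{|\zeta|\le1}|q(\zeta)|\le2L(L+1)\|q\|_2 . \]
Therefore
\[ |P_{p'}h-P_ph|\le2\gamma+O(\beta L^2/\ell)(\gamma+V/\sqrt\kappa)=O(\gamma)+O(c_1\eps V/c). \]
Choose $c$ small, and then $c_1$ much smaller. For both types of edge we get $|M_{p'}h-M_ph|\le\eps V/2+\eps^2/8$, and so
\begin{equation}\label{eq:level}
2(M_{p'}h-M_ph)-V^2\le\eps V-V^2+\eps^2/4\le\eps^2/2 .
\end{equation}
This also holds when $p=p'$.

The mechanism is $M(D)=M^{\lambda(D)}_{\pi(D)}$. If two neighbors both have level $0$, their outputs have the same law. Otherwise, change $\pi$ first and $\lambda$ second. The mixture weights do not depend on the level, so~\eqref{eq:level} and assumption 1 give $\chi^2_\calH(M(D'),M(D))\le\eps^2/2+2\cdot\eps^2/4=\eps^2$. Assumption 3 bounds the error by $O(A)$.
\end{proof}

\subsection{Two-Layer Networks}

\begin{proof} (Of Theorem~\ref{thm:net})
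Let $L=\lceil C\Lambda\rceil$ for a large constant $C$, and set
\[ s=\Big\lceil\frac{8L^2}{c_1\eps^2\ell^2}\Big\rceil=\Theta(t^2\Lambda^2),\qquad\beta=\frac8s,\qquad\sigma=\frac{32}{\eps\ell}=\Theta(t). \]
We apply Lemma~\ref{lem:mask} with $G=I$. For $e=uu'$, let
\[ Q^\lambda_{e,\zeta}=\calN\big(\lambda F_\zeta,\ \sigma^2(\lambda^2\diag(v_\zeta)+I/d)\big),\qquad v_\zeta=v(u)+\frac\zeta\beta\big(v(u')-v(u)\big). \]
Here $F_\zeta$ moves linearly from $F(u)$ to $F(u')$ on $[0,\beta]$, and is constant on either side of this interval. Since $|v(u')-v(u)|\le2v(u)/s$, we have $|v_\zeta-v(u)|\le|\zeta|v(u)/4$ coordinatewise, also for complex $\zeta$. Assumption 3 holds with $A=O(\sigma s)$.

On a flip edge, consecutive distributions have $E=0$ and $\|m\|\le2/(\sigma\ell)=\eps/16$ in Lemma~\ref{lem:gauss}. So flip edges are quiet.

We claim that walk edges are low-degree. For a unit vector $a$, the law of $a^\top Y$ on such an edge is $\calN(\mu,\nu(\zeta))$. Here $\mu$ does not depend on $\zeta$, $|\mu|\le\sqrt d$, and $\nu$ is affine with $\nu(0)\le2\sigma^2$. On the complex disc $|\zeta|\le2$ we have $|\nu(\zeta)-\nu(0)|\le\nu(0)/2$. Hence $|\nu(\zeta)|\ge\nu(0)/2$ and $\mathrm{Re}(1/\nu(\zeta))\ge2/(3\nu(0))$. It follows that the expectation of one unit,
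\[ \int\varsigma(\mu+x)\,(2\pi\nu(\zeta))^{-1/2}e^{-x^2/(2\nu(\zeta))}\,dx, \]
is holomorphic near this disc, with modulus $O(\sqrt d+\sigma)=O(\sqrt d/\eps)$ on it. By Cauchy's estimate, for $h\in net_B$ the degree-$L$ Taylor polynomial of $Q^\lambda_{e,\zeta}h$ has error $O(2^{-L}B\sqrt d/\eps)\le\gamma$ throughout $[-1,1]$. This proves the claim.

Finally, the mean and variance of $a^\top Y$ are bounded and Lipschitz in $\lambda$, uniformly in $a$, $e$ and $\zeta$, and the variance is at least $\sigma^2/d$. So assumption 1 holds once $R$ is large enough. Lemma~\ref{lem:mask} gives error $O(\sigma s)=O(t^3\Lambda^2)$, and Lemma~\ref{lem:hard} completes the proof.
\end{proof}

\subsection{Kernels and Feature Maps}\label{app:ker}

\begin{proof} (Of Theorem~\ref{thm:ker})
We first treat $ker_{\phi,B}$. Let $K=c(\sqrt d/(t^2\Lambda^2))^{1/5}$ for a small constant $c$. We may assume $K\ge1$, so that $d$ is large. Take the graph of Lemma~\ref{lem:graph} with $s=1$ and dimension $\lfloor d/4\rfloor$. Regard $F$ as a map into $\bbR^N$, where $N=\Theta(d)$ and $N\le d/4$. Set
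\[ \sigma=\sqrt N/K,\qquad R=\lceil C_1Bd/\eps^2\rceil,\qquad L=\lceil C_2K^2\Lambda\rceil,\qquad\beta=c_1(\eps\ell/L)^2 . \]
The constants are chosen in the order $C_1,C_2,c$. Since $1/\beta=O(t^2K^4\Lambda^2)$, a small enough $c$ ensures $\sigma\ge3/\beta\ge1$.

Let $G$ be a $d\times N$ matrix of independent standard Gaussians. For an edge $e=uu'$, put $x_\zeta=F(u)+\frac\zeta\beta(F(u')-F(u))$. At most one coordinate varies, and its size is at most $3/\beta$. Thus $N-1\le\|x_\zeta\|^2\le N+\sigma^2$. Define
\[ Q^\lambda_{e,\zeta}=\calN\big(\lambda Gx_\zeta,\ (\tau_\lambda^2-\lambda^2\|x_\zeta\|^2)I\big),\qquad\tau_\lambda^2=\sigma^2+\lambda^2(N+\sigma^2)\le3N . \]
The variance of each coordinate lies in $[\sigma^2,3\sigma^2]$.

Expand $\phi$ in Hermite polynomials for $\calN(0,\tau_\lambda^2I)$, and split the expansion by degree as $\phi^\lambda_{\le L}+\phi^\lambda_{>L}$. The mean of $Q^\lambda_{e,\zeta}$ is affine in $\zeta$ and its variance is quadratic in $\zeta$. So $Q^\lambda_{e,\zeta}\phi^\lambda_{\le L}$ is a polynomial in $\zeta$ of degree at most $L$.

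To bound the remainder, put $\rho=\lambda\|x_\zeta\|/\tau_\lambda$, so that $\rho^2\le1-1/(3K^2)$. Then $Q^\lambda_{e,\zeta}$ is the law of $\tau_\lambda(\rho\xi+\sqrt{1-\rho^2}\,\xi')$ given $\xi$. Here $\xi=Gx_\zeta/\|x_\zeta\|$ is standard Gaussian over the choice of $G$, and $\xi'$ is an independent copy. The Ornstein--Uhlenbeck operator multiplies the Hermite component of degree $j$ by $\rho^j$. Since $\|\phi\|\le1$,
\[ \bbE_G\|Q^\lambda_{e,\zeta}\phi^\lambda_{>L}\|^2\le\rho^{2L}\le e^{-L/(3K^2)} . \]
Call a flip edge \emph{bad} if, at some level, $\|Q^\lambda_{e,\zeta}\phi^\lambda_{>L}\|$ exceeds $\gamma/B$ at one of the points $\beta i/\ell$ or in $L^2$ norm. By Markov's inequality and a union bound, a given edge is bad with probability at most
\[ (R+1)(\ell+2)(B/\gamma)^2e^{-L/(3K^2)}\le c_0/4 . \]
So with probability at least $3/4$, at most a $c_0$ fraction of the flip edges are bad. The singular values of $G$ lie in $[\sqrt d-\sqrt N-x,\sqrt d+\sqrt N+x]$ with probability at least $1-2e^{-x^2/2}$~\cite{DS}. We can therefore fix a $G$ that has at most a $c_0$ fraction of bad edges and all singular values in $[\sqrt d/4,2\sqrt d]$. Delete the bad edges, take a hard component $\Gamma$, and form $f$ as before.

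We check the assumptions of Lemma~\ref{lem:mask}. Walk edges are quiet, because their curves are constant. The remaining flip edges are low-degree, by Cauchy--Schwarz and $\|a\|\le B$. Consecutive levels have $\|m\|,\|E\|_F=O(d/R)$ in Lemma~\ref{lem:gauss}, so expectations of $h\in\calH$ change by $O(Bd/R)\le\eps^2/4$. Assumption 3 holds with $A=O(\sigma\sqrt d)$. Thus $Gf$ has an $(\calH,\eps)$-private mechanism with error $O(\sigma\sqrt d)$.

On the other hand, applying the pseudoinverse of $G$ turns a stable mechanism for $Gf$ into one for $f$. By Lemma~\ref{lem:hard}, every $\eta$-stable mechanism for $Gf$ has error at least $\sqrt{dN}/8$. The ratio of the two errors is $\Omega(\sqrt N/\sigma)=\Omega(K)$, as required.

\emph{Feature maps.} Now let $\calH$ be a linear span as in the theorem. The statistic just constructed always takes values in the ball $\mathbb B$ of radius $d$. Let $\Pi$ be the Euclidean projection onto $\mathbb B$, and let $h_1,\ldots,h_b$ be a basis for the restrictions of $\calH$ to $\mathbb B$, where $b\le B+1$.

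Choose $y_1,\ldots,y_b\in\mathbb B$ so that $|\det(h_i(y_j))|$ is at least half its supremum; this is a barycentric spanner~\cite{AK}. By Cramer's rule, there are measurable functions $\alpha_j$ with $|\alpha_j|\le2$ such that $h=\sum_jh(y_j)\alpha_j$ on $\mathbb B$ for every $h\in\calH$. Apply the first part to $\phi=(\alpha_j\circ\Pi)_j/(2\sqrt b)$ with norm bound $2bd$, which changes $\Lambda$ by at most a constant factor. Call the resulting mechanism $M$.

Let $M'$ output a uniformly chosen $y_j$ with probability $d^{-2}$, and $\Pi M(D)$ otherwise. This increases the squared error by at most $4$. Fix neighbors, with laws $P,Q$ under $M$ and $P',Q'$ under $M'$, and take $h\in\calH$. If $\sd_{Q'}(h)=0$, then $h$ is constant on the $y_j$ and hence on $\mathbb B$, so $P'h=Q'h$. Otherwise normalize so that $Q'h=0$ and $\sd_{Q'}(h)=\eps$. Then $\sum_jh(y_j)^2\le bd^2$, which puts $h\circ\Pi$ in $ker_{\phi,2bd}$. Therefore
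\[ 2(P'h-Q'h)-\eps^2\le(1-d^{-2})\Big(2\big(P(h\circ\Pi)-Q(h\circ\Pi)\big)-\Var_Q(h\circ\Pi)\Big)\le\eps^2 . \]
Applying this to $h$ and $-h$ gives~\eqref{eq:cone}, so $M'$ is $(\calH,\eps)$-private. The theorem follows.
\end{proof}

\end{document}
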